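# A Spectral Kernel Two-Sample Test for Weighted Samples, Valid at Every Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel two-sample tests usually owe their finite-sample validity to permutations. This excludes weighted Monte Carlo samples, which are not exchangeable with the data, and it requires about $1/\alpha$ permutations at level $\alpha$. We show that a weighted chi-square quantile, computed from empirical eigenvalues, approximates the exact null quantile of the maximum mean discrepancy (MMD) within $O(\log n\,\log(n/\alpha)/n)$, for balanced samples with bounded weights. The bound holds for every bounded kernel, every distribution and every level, with no condition on the spectrum. Weights may be negative. The resulting test is valid in finite samples and attains the minimax separation rate, which we determine up to logarithms in its second-order term. For unweighted samples, the spectral and permutation thresholds agree to the same accuracy on every dataset. The main ingredient is a dimension-free form of Tusnády's inequality for the norm of a sum of bounded vectors in a Hilbert space.

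## 1 Introduction

Let $X_1,\dots,X_{n_X}$ be i.i.d. observations from a distribution $P$ on a measurable space $\mathcal Z$. Independently, a simulator produces i.i.d. pairs $(Y_j,W_j)_{j\le n_Y}$ with real weights $W_j$. They represent the distribution

$$Q(A)=\mathbb E[W\mathbf 1_A(Y)]\,/\,\mathbb E[W].\tag{1}$$

We wish to test $H_0:P=Q$ against $H_1:P\ne Q$. The usual two-sample problem is the case $W\equiv1$.

This setting is common in high-energy physics, where event generators return weights of both signs (El Farkh et al., 2026). Motivated by that field, Chatalic, Letizia, Schreuder and Rosasco (2025) built a scalable MMD test from a Nyström approximation and calibrated it by permutations. Two obstacles remain. Weighted samples, which they leave for future work, are not exchangeable under the null. Moreover, their guarantee needs at least $1/\alpha-1$ permutations, about 3.5 million at the $5\sigma$ discovery level.

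We remove both obstacles by proving that the *spectral* threshold is accurate to second order in finite samples. The underlying result is of independent interest. Let $S$ be a sum of $n$ independent centered vectors of norm at most $M$ in a Hilbert space, and let $G$ be Gaussian with the same covariance. Then, for all $\alpha\le1/2$, the upper quantiles satisfy

$$\big|q_\alpha(\|S\|)-q_\alpha(\|G\|)\big|\le C\,M\log n\,\log(n/\alpha).\tag{2}$$

The constant $C$ is universal, while the quantiles themselves are typically of order $M\sqrt{n\log(1/\alpha)}$. Thus, up to logarithms, Bernstein's inequality holds in Hilbert space in both directions, with the exact Gaussian quantile as its leading term. We also prove (2) for sampling without replacement and for an estimated covariance.

**Organization of the paper.** Section 2 fixes the setting and Section 3 discusses earlier work. Section 4 defines the test. Section 5 states its guarantees and the results on which they rest. All proofs are in the appendices.

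| Notation | Meaning |
|---|---|
| $\kappa,\ \phi,\ \mathcal H$ | Kernel, feature map, reproducing kernel Hilbert space |
| $n=n_X+n_Y$ | Total sample size |
| $b,\ n_{\rm eff}$ | Bound on the weights, effective sample size |
| $G_\Sigma$ | Centered Gaussian vector with covariance $\Sigma$ |
| $q_\alpha(T)$ | Upper quantile $\inf\{r:\mathbb P(T>r)\le\alpha\}$ |
| $q_\alpha(\Sigma)$ | Upper quantile of the norm of $G_\Sigma$ |
| $C,\ c$ | Positive universal constants, which may change between lines |

## 2 Background on testing

### 2.1 The weighted two-sample problem

**Assumption 2.1.** We have $\mathbb EW>0$, and (1) defines a probability distribution. A number $b\ge1$ is known such that $|W|\le b\,\mathbb EW$ and $\mathbb EW^2\le b\,(\mathbb EW)^2$.

For nonnegative weights the last inequality follows from the previous one. The normalization $\mathbb EW$ is unknown, and $W$ need not be a function of $Y$. The effective sample size of Kish (1965) is $n_{\rm eff}=n_Y(\mathbb EW)^2/\mathbb EW^2$.

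A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ in every model that satisfies Assumption 2.1 with $P=Q$. Its *power* is its rejection probability when $P\neq Q$. Our error terms are expressed through

$$\varepsilon=\frac1{n_X}+\frac b{n_Y},\qquad \Delta(\delta)=\varepsilon\,\log n\,\log(n/\delta).$$

### 2.2 Kernel-based tests

**Assumption 2.2.** The kernel is measurable, $\mathcal H$ is separable, and $\kappa(x,x)\le1$ for all $x$.

Both assumptions are in force throughout. We write $\mu_P=\int\phi\,dP$ and $\operatorname{MMD}(P,Q)=\|\mu_P-\mu_Q\|$ (Gretton et al., 2012).

## 3 Related work

**Calibration of kernel tests.** The spectral threshold is due to Gretton et al. (2009), who proved its consistency for a fixed distribution and level. The permutation-free test of Shekhar et al. (2022) also has an asymptotic guarantee. Thresholds from concentration inequalities are valid in finite samples (Gretton et al., 2012; Lacroix et al., 2026), but they only bound the null quantile from above. Domingo-Enrich et al. (2025) lower the cost of each permutation.

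**Weighted samples.** Bordino and Berrett (2025) obtain a valid permutation test when the weight is a known positive function that can be evaluated on both samples. Simulator weights generally depend on latent variables, so they cannot be evaluated on the data. Rejection sampling restores exchangeability for nonnegative weights, but keeps only about $n_Y/b$ events.

**Finite-sample bounds with a Gaussian leading term.** For scalar means, see Austern and Mackey (2022) and Martinez-Taboada and Ramdas (2026). Arlot et al. (2010) add a remainder to a resampled quantile for symmetric random vectors.

**Gaussian approximation.** In dimension one, (2) belongs to the family of quantile inequalities of Tusnády and of Komlós, Major and Tusnády (1975). The multivariate versions (Zaitsev, 1987; Zhai, 2018) approximate the whole vector and lose a power of the dimension. This loss is unavoidable: if $S$ is uniform on $\{\pm1\}^n$, then $\mathbb E\|S-G\|\ge c\sqrt n$ in every coupling.

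For norms, there is a large literature on the Kolmogorov distance (Götze and Zaitsev, 2014; Fang and Koike, 2020; Naumov et al., 2026; Zhilova, 2026). Such bounds carry an additive error that decays polynomially in $n$, and they do not certify levels below that error. Without spectral conditions, and with only third moments, the error can be as large as $n^{-1/12}$ (Huang and Orbanz, 2024). Relative errors are known in finite dimension (Fang et al., 2023). We know of no earlier bound of the order (2) that is free of both the dimension and the spectrum.

## 4 A spectral MMD test

### 4.1 The statistic

Let $\hat w_j=W_j/\sum_lW_l$, with $\hat w_j=0$ if the sum vanishes. Define

$$\hat\mu_P=\frac1{n_X}\sum_i\phi(X_i),\qquad \hat\mu_Q=\sum_j\hat w_j\phi(Y_j),\qquad \hat\Psi=\|\hat\mu_P-\hat\mu_Q\|.$$

### 4.2 Using eigenvalues to determine the threshold

Set

$$\hat\xi_i=\frac{\phi(X_i)-\hat\mu_P}{n_X},\qquad \hat\xi_{n_X+j}=-\hat w_j\big(\phi(Y_j)-\hat\mu_Q\big),\qquad \hat\Sigma=\sum_{i=1}^n\hat\xi_i\otimes\hat\xi_i .$$

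If $\hat\lambda_j$ are the eigenvalues of $\hat\Sigma$ and $Z_j$ are independent standard normal variables, then $q_\alpha(\hat\Sigma)^2$ is the upper $\alpha$-quantile of $\sum_j\hat\lambda_jZ_j^2$. The test uses two universal constants $c_0$ and $C_0$, fixed in Appendix E.

> **Algorithm 4.1.** *Input:* the two samples, $b$, and $\alpha\le1/2$.
> 1. If $\Delta(\alpha)>c_0$, do not reject.
> 2. Otherwise compute $\hat\Psi$ and the eigenvalues of $\hat\Sigma$.
> 3. Reject if $\hat\Psi>q_\alpha(\hat\Sigma)+C_0\Delta(\alpha)$.

**Computational and memory efficiency.** The guarantees are uniform over kernels. They therefore apply to a Nyström kernel with $\ell$ held-out landmarks, with the MMD measured in that kernel. The test then takes $O(n\ell^2+\ell^3)$ time and $O(\ell^2)$ memory, plus one scalar quantile computation. Only that last step depends on $\alpha$.

## 5 Statistical guarantees

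### 5.1 Level and power guarantees

**Level guarantee.**

**Theorem 5.1.** *Algorithm 4.1 has level $\alpha$, for all sample sizes and all $\alpha\in(0,1/2]$.*

**Power guarantee.** We compare the test with an oracle that knows

$$q^*_\alpha=q_\alpha\big(\|(\hat\mu_P-\mu_P)-(\hat\mu_Q-\mu_Q)\|\big).$$

Under $H_0$ this is the exact quantile of $\hat\Psi$. The population counterpart of $\hat\Sigma$ is

$$\Sigma=\frac{\mathbb E[(\phi(X)-\mu_P)^{\otimes2}]}{n_X}+\frac{\mathbb E[W^2(\phi(Y)-\mu_Q)^{\otimes2}]}{n_Y(\mathbb EW)^2}.$$

**Theorem 5.2 (Main result).** *Let $0<\delta\le\alpha\le1/2$ and $\Delta(\delta)\le c_0$. For all $P$ and $Q$:*

1. *With probability at least $1-\delta$, we have $|q_\alpha(\hat\Sigma)-q^*_\alpha|\le C\Delta(\delta)$.*
2. *Algorithm 4.1 rejects with probability at least*
$$\mathbb P\big(\|\mu_P-\mu_Q+G_\Sigma\|>q_\alpha(\Sigma)+C\Delta(\delta)\big)-\delta .$$

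*Moreover, for all $\alpha,\beta\in(0,1/2]$, its power is at least $1-\beta$ whenever*

$$\operatorname{MMD}(P,Q)\ge C\sqrt{\Big(\frac1{n_X}+\frac1{n_{\rm eff}}\Big)\log\frac1{\alpha\beta}}+C\Delta(\alpha\beta).\tag{3}$$

For example, take $n_X=n_Y$, $n_{\rm eff}\asymp n$, $b\asymp n^{0.4}$, and fixed $\alpha,\beta$. Then (3) gives the separation $n^{-1/2}$, whereas rejection sampling followed by permutations gives $n^{-0.3}$. Both terms of (3) are needed.

**Proposition 5.3 (Lower bound).** *Let $x,y\in\mathcal Z$, $d_\kappa=\|\phi(x)-\phi(y)\|$ and $L=\log(1/\alpha)$. Fix any law of the weights allowed by Assumption 2.1. For every level-$\alpha$ test, there is a model with this law of the weights in which the power is at most $\alpha^{1/4}$ and*

$$\operatorname{MMD}(P,Q)\ge c\,d_\kappa\min\Big\{1,\ \sqrt{\frac L{n_X}}+\sqrt{\frac L{n_{\rm eff}}}+\frac{bL}{n_Y}\Big\}.$$

For $\beta=\alpha\le1/16$, this matches (3) up to logarithms of $n$ that affect only the second term.

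**Comparison with permutations.** Let $W\equiv1$ and $b=1$. Let $\varphi_1,\dots,\varphi_n$ be any features of the pooled data, of norm at most one and with mean $\bar\varphi$. Write $q^{\rm perm}_\alpha$ for the quantile of the corresponding statistic $\hat\Psi$ under a uniform permutation, and set $\Sigma_{\rm pool}=\frac\varepsilon{n-1}\sum_i(\varphi_i-\bar\varphi)^{\otimes2}$.

**Theorem 5.4.** *For every dataset and every $\alpha\le1/2$,*
$$|q^{\rm perm}_\alpha-q_\alpha(\Sigma_{\rm pool})|\le C\Delta(\alpha).$$

The threshold $q_\alpha(\Sigma_{\rm pool})+C\Delta(\alpha)$ is thus valid whenever the permutation test is. This includes the test of Chatalic et al. (2025), whose landmarks are drawn from the pooled data. Its $\Omega(n\ell/\alpha)$ permutation cost can be replaced by forming and diagonalizing one $\ell\times\ell$ matrix.

**The uncorrected test.** We have not computed $C_0$. The next result concerns the test without any correction.

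**Corollary 5.5.** *Assume $P=Q$, $\Sigma\ne0$, $\alpha\le1/2$ and $\Delta(\alpha)\le c_0$. Let*
$$e_\alpha=\frac{\Delta(\alpha)\sqrt{\log(1/\alpha)}}{q_{1/2}(\Sigma)-q_{3/4}(\Sigma)}+\frac1n .$$
*If $e_\alpha\le c$, then $\big|\mathbb P(\hat\Psi>q_\alpha(\hat\Sigma))/\alpha-1\big|\le Ce_\alpha$.*

For a fixed model and a fixed ratio $n_X/n_Y$, the denominator is of order $n^{-1/2}$. The *relative* error of the level then vanishes as long as $\log(1/\alpha)=o(n^{1/3}/\log^{2/3}n)$.

### 5.2 Main ingredients

#### 5.2.1 Quality of the Gaussian approximation

**Theorem 5.6 (Dimension-free quantile inequality).** *Let $n\ge2$. In a separable Hilbert space, let $S$ be either*

- *(i) a sum of $n$ independent centered vectors of norm at most $M$, or*
- *(ii) the sum of $m$ draws without replacement from $n$ vectors of norm at most $M$ that sum to zero.*

*Let $G$ be centered Gaussian with the covariance of $S$. For every vector $a$, every $\eta\in(0,1/2]$ and every $r\in\mathbb R$,*

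$$\mathbb P\big(\|a+S\|>r+CM\log n\log(n/\eta)\big)\le\mathbb P(\|a+G\|>r)+\eta,$$

*and the same holds with $S$ and $G$ exchanged. Consequently, for $\alpha\le1/2$,*

$$\big|q_\alpha(\|a+S\|)-q_\alpha(\|a+G\|)\big|\le CM\log n\log(n/\alpha).$$

The proof interpolates between $S$ and $G$, as in Lindeberg's method. The new step is Lemma B.2. It bounds the third derivatives of the Gaussian tail probability *pointwise* by the Gaussian density at the threshold. Each interpolation error can then be offset by moving the threshold, so no anti-concentration bound is needed. This is why the spectrum does not enter. The displacements add up to a harmonic sum, as in Zhai (2018).

#### 5.2.2 Bound on the empirical threshold

**Proposition 5.7.** *Let $\xi_1,\dots,\xi_n$ be independent centered vectors of norm at most $M$, with $n\ge2$. Let $\tilde\Sigma=\sum_i\xi_i\otimes\xi_i$ and $0<\delta\le\alpha\le1/2$. With probability at least $1-\delta$,*
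$$|q_\alpha(\tilde\Sigma)-q_\alpha(\mathbb E\tilde\Sigma)|\le CM\log n\log(n/\delta).$$

This holds even when $\tilde\Sigma$ is a poor estimate of its mean, for instance when the dimension far exceeds $n$.

## 6 Conclusion

For every bounded kernel and every level, the spectral threshold agrees with the oracle threshold up to a term of Bernstein's order, times logarithms. For unweighted data, its pooled version agrees equally well with the permutation threshold. This gives a valid and nearly minimax test for samples with signed weights.

We do not know whether the logarithms of $n$ in (2) can be removed. A numerically useful value of $C_0$ also remains to be found, and we report no experiments.

## A Additional notation and standard tools

Let $\Phi$ be the standard normal distribution function and $z_p=\Phi^{-1}(1-p)$. Two real random variables $T,T'$ are *$(\lambda,\eta)$-close* if $\mathbb P(T>r+\lambda)\le\mathbb P(T'>r)+\eta$ for all $r$, and likewise with $T$ and $T'$ exchanged. This holds if $\mathbb P(|T-T'|>\lambda)\le\eta$. It is preserved under mixtures, its parameters add under composition, and it implies $q_{p+\eta}(T)\le q_p(T')+\lambda$.

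We use the following facts. For (G1)–(G4), see Bogachev (1998).

- **(G1) Isoperimetry and concentration.** For $p<p'$, we have $q_p(\|a+G_\Gamma\|)-q_{p'}(\|a+G_\Gamma\|)\le\|\Gamma\|^{1/2}(z_p-z_{p'})$. Also, $\|G_\Gamma\|\le(\operatorname{tr}\Gamma)^{1/2}(1+\sqrt{2L})$ with probability at least $1-e^{-L}$, and $(\operatorname{tr}\Gamma)^{1/2}\le q_{1/2}(\Gamma)+\|\Gamma\|^{1/2}$.
- **(G2) Anderson's inequality.** The quantile $q_p(\Gamma)$ is nondecreasing in $\Gamma$.
- **(G3) Prékopa's and Ehrhard's inequalities.** If $H$ is the distribution function of a convex function of a Gaussian vector, then $\log H$ and $\Phi^{-1}\circ H$ are concave.
- **(G4) Hypercontractivity.** A Gaussian polynomial $T$ of degree at most two satisfies $\mathbb ET^4\le81(\mathbb ET^2)^2$.
- **(B) Bernstein's inequality** (Pinelis, 1994). In case (i) of Theorem 5.6, for $L\ge1$, we have $\|S\|\le C(\sqrt{L\,\mathbb E\|S\|^2}+ML)$ with probability at least $1-e^{-L}$.
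- **(T) Convex distance inequality** (Talagrand, 1995). Let $g$ be a function of $n$ independent variables. Suppose that for each $x$ there is $w(x)\in\mathbb R_+^n$ with $\|w(x)\|\le A$ and $g(x)\le g(x')+\sum_{i:x_i\ne x_i'}w_i(x)$ for all $x'$. Then $\mathbb P(|g-\operatorname{Med}g|>u)\le4e^{-u^2/(4A^2)}$.

Since $z_p-z_{p'}\le C\log(p'/p)$ for $p<p'\le3/4$, (G1) has the following consequence. If $\|\Gamma\|\le nM^2$, $\alpha\le1/2$ and $\eta\le\alpha/(8n)$, then

$$q_{\alpha-4\eta}(\|a+G_\Gamma\|)-q_{\alpha+4\eta}(\|a+G_\Gamma\|)\le CM.\tag{4}$$

## B Derivatives of Gaussian tail probabilities

We work in $\mathbb R^d$ and extend inner products bilinearly to complex vectors. Fix $\Gamma\succeq0$ with eigenvalues $\lambda_j$, a bandwidth $h>0$ and a threshold $\tau\in\mathbb R$. With $Z$ an independent standard normal variable, let

$$\Xi=\tfrac12\|x+G_\Gamma\|^2+hZ,\qquad F(x)=\mathbb P(\Xi>\tau),\qquad f(x)=-\partial_\tau F(x).$$

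Writing $R_z=(I-z\Gamma)^{-1}$, the cumulant generating function of $\Xi$ is

$$K_x(z)=-\tfrac12\log\det(I-z\Gamma)+\tfrac z2\langle x,R_zx\rangle+\tfrac12h^2z^2 .$$

Fix $x$. As in Daniels (1954), consider the saddlepoint, that is, the unique $\theta<1/\|\Gamma\|$ with $K_x'(\theta)=\tau$. Put

$$R=R_\theta,\qquad J=\theta\tau-K_x(\theta),\qquad \sigma^2=K_x''(\theta).$$

Let $R_j$ be the eigenvalues of $R$. Using $R_j=1+\theta\lambda_jR_j$, we find

$$2\tau=\operatorname{tr}(\Gamma R)+\|Rx\|^2+2h^2\theta,\tag{5}$$

$$2J=\sum_j(R_j-1-\log R_j)+\theta^2\langle Rx,\Gamma Rx\rangle+h^2\theta^2,\tag{6}$$

$$\sigma^2=\tfrac12\operatorname{tr}(\Gamma^2R^2)+\langle Rx,\Gamma R^2x\rangle+h^2.\tag{7}$$

Let $\mathcal C=\{\theta+\rho e^{\pm i\pi/3}:\rho\ge0\}$, oriented upwards, and write $\rho=|z-\theta|$.

**Lemma B.1.** *On $\mathcal C$ we have $|1-z\lambda_j|^{-1}\le2R_j$. For all $x'$ and $y$,*

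$$\nabla F(x')[y]=\frac1{2\pi i}\int_{\mathcal C}\langle R_zx',y\rangle\,e^{K_{x'}(z)-z\tau}\,dz.\tag{8}$$

*Moreover, $f(x)\le e^{-J}/h$ and*

$$\int_{\mathcal C}(1+\sigma^2\rho^2)\,e^{h^2\rho^2/8}\,\big|e^{K_x(z)-z\tau}\big|\,|dz|\le Cf(x).\tag{9}$$

*Proof.* **Step 1: Decay along the contour.** Write $z=\theta+w$ and $\gamma_j=\lambda_jR_j$, so that $1-z\lambda_j=(1-\gamma_jw)/R_j$. In an eigenbasis of $\Gamma$, direct computation gives

$$K_x(z)-z\tau=-J+\frac{h^2w^2}2+\int\frac{w^2}{1-uw}\,\nu(du),$$

where

$$\nu=\frac12\sum_j\Big(u\mathbf 1_{[0,\gamma_j]}(u)\,du+\gamma_jR_j^2x_j^2\,\delta_{\gamma_j}\Big).$$

By (7), the measure $\nu$ has mass $(\sigma^2-h^2)/2$ and is supported in $[0,2\sigma]$.

Let $w=\rho e^{\pm i\vartheta}$ with $\pi/3\le\vartheta\le\pi/2$. For $u\ge0$ we have $|1-uw|\ge1/2$, which proves the first claim. We also have

$$\operatorname{Re}\frac{w^2}{1-uw}=\frac{\rho^2(\cos2\vartheta-u\rho\cos\vartheta)}{|1-uw|^2}\le0 .$$

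Hence $\operatorname{Re}(K_x(z)-z\tau)\le-J-h^2\rho^2/4$ in these two sectors. For $\vartheta=\pi/3$, the last display is at most $-\rho^2/(2+2u\rho)$. Therefore, on $\mathcal C$,

$$\operatorname{Re}(K_x(z)-z\tau)\le-J-\frac{h^2\rho^2}8-\frac{\sigma^2\rho^2}{8(1+2\sigma\rho)}.$$

The integral in (9) is thus at most $Ce^{-J}/\sigma$.

**Step 2: Inversion.** Let $g_h$ be the density of $hZ$. Then

$$\nabla F(x')[y]=\mathbb E\big[\langle x'+G_\Gamma,y\rangle\,g_h(\tau-\tfrac12\|x'+G_\Gamma\|^2)\big].$$

Inserting $g_h(u)=\frac1{2\pi i}\int_{\theta+i\mathbb R}e^{h^2z^2/2-zu}dz$ gives (8) on the vertical line through $\theta$. With $v=x'-x$,

$$K_{x'}(z)-K_x(z)=z\big(\langle R_zx,v\rangle+\tfrac12\langle v,R_zv\rangle\big).\tag{10}$$

This is $O(|z|)$ in the sectors of Step 1, which contain no singularity. The Gaussian decay in those sectors allows us to deform the line into $\mathcal C$.

**Step 3: The density.** We have $f(x)=e^{-J}H'(\tau)$, where $H$ is the distribution function of $\Xi$ under exponential tilting by $\theta$. The tilted law is that of $\frac12\|Rx+G_{\Gamma R}\|^2+hZ+h^2\theta$. In particular $H'\le1/h$.

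This variable is a convex quadratic function of a Gaussian vector, with mean $\tau$ and variance $\sigma^2$. By (G4) and Hölder's inequality, its mean absolute deviation is at least $\sigma/9$. The Cauchy–Schwarz inequality then gives $1/324\le H(\tau)\le323/324$. Chebyshev's inequality gives $H(\tau+20\sigma)\ge399/400$. By (G3),

$$H'(\tau)\ge\frac{H(\tau)}{20\sigma}\log\frac{H(\tau+20\sigma)}{H(\tau)}\ge\frac c\sigma .$$

Thus $e^{-J}/\sigma\le Cf(x)$, and (9) follows from Step 1. ∎

**Lemma B.2.** *There is a universal $L_0\ge1$ with the following property. Let $t\ge L\ge L_0$, $h=t\sqrt L$ and $\tau\le t^2$. For every $x$ and $\Gamma$ there is a positive semidefinite quadratic form $D$, depending measurably on $(x,\Gamma,\tau)$, such that*

$$|\nabla^3F(x+v)[y,y,y']|\le D(y)+D(y')\qquad\text{whenever }\|v\|,\|y\|,\|y'\|\le1,$$

*and*

$$\operatorname{tr}(D\Gamma)\le C\big(tL\,f(x)+e^{-L}\big).$$

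*Proof.* **Step 1: Bounds at the saddlepoint.** Let $\omega=t|\theta|$. From (6) and $\log u\le u/2$, we get $\omega^2\le2J/L$ and $\|R\|\le2+4J$. From (5) and $L\le t$,

$$\operatorname{tr}(\Gamma R)+\|Rx\|^2\le2t^2(1+\omega).$$

If $\theta\le0$, then $\|R\|\le1$. If $\theta>0$, then $\operatorname{tr}(\Gamma R)\le2t^2$ and $\|R\|\le1+\theta\operatorname{tr}(\Gamma R)\le1+2t\omega$. In both cases,

$$\|Rx\|+\|R\|\le Ct(1+\omega),\qquad\operatorname{tr}(\Gamma R^2)\le Ct^2(1+J).\tag{11}$$

Next let $A=\langle Rx,\Gamma Rx\rangle$. We claim that

$$\theta^2A\le2J,\qquad A\le(2+16J)\sigma^2.\tag{12}$$

The first bound follows from (6). If every $R_j\ge1/2$, then $A\le2\sigma^2$ by (7). Otherwise $|\theta|\lambda_jR_j=1-R_j>1/2$ for some $j$. Then (7) gives $\sigma^2\ge1/(8\theta^2)$, so $A\le2J/\theta^2\le16J\sigma^2$.

**Step 2: The third derivative.** Let $\chi(y)=\langle R_z(x+v),y\rangle$. Differentiating (8) twice, on the fixed contour attached to $x$, gives

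$$\nabla^3F(x+v)[y,y,y']=\frac1{2\pi i}\int_{\mathcal C}B(z)\,e^{K_{x+v}(z)-z\tau}dz,$$

where

$$B(z)=z^2\chi(y)^2\chi(y')+z\chi(y')\langle y,R_zy\rangle+2z\chi(y)\langle y,R_zy'\rangle .$$

Put $N=1+\omega+t\rho$, so that $t|z|\le N$. By Lemma B.1 and (11),

$$|\chi(y')|\le CtN,\qquad|\chi(y)|\le|\langle R_zx,y\rangle|+2\|Ry\|,$$

and the second bound also holds with $y'$ in place of $y$. Both inner products in $B(z)$ have modulus at most $2\|Ry\|$. Using $|z||\chi|\|Ry\|\le t|z|^2|\chi|^2+\|Ry\|^2/t$, we obtain

$$|B(z)|\le CN^3\big(d_z(y)+d_z(y')\big),\qquad d_z(y):=t|z|^2|\langle R_zx,y\rangle|^2+\frac{\|Ry\|^2}t .$$

By (10) and (11), $|K_{x+v}(z)-K_x(z)|\le CN^2$. Also $N^2\le3(1+2J/L+h^2\rho^2/L)$. Hence there is a universal $C_1$ such that, for $L_0$ large enough,

$$N^3e^{CN^2}\le Ce^{C_1J/L}e^{h^2\rho^2/8}.$$

The first assertion therefore holds with

$$D=Ce^{C_1J/L}\int_{\mathcal C}d_z\,e^{h^2\rho^2/8}\,\big|e^{K_x(z)-z\tau}\big|\,|dz| .$$

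**Step 3: The trace.** By (11) and (12),

$$\operatorname{tr}(d_z\Gamma)\le8t(\theta^2+\rho^2)A+\operatorname{tr}(\Gamma R^2)/t\le Ct(1+J)(1+\sigma^2\rho^2).$$

By (9), it follows that $\operatorname{tr}(D\Gamma)\le Ct(1+J)e^{C_1J/L}f(x)$. If $J\le2L$, this is at most $CtLf(x)$. If $J>2L$, we use $f(x)\le e^{-J}/t$ and take $L_0\ge4C_1$. The bound is then at most $C(1+J)e^{-3J/4}\le Ce^{-L}$. ∎

## C Proof of Theorem 5.6

Norms of increasing finite-dimensional projections increase to the full norm, so we may assume that the dimension is finite. By scaling, take $M=1/6$. Let $\Sigma$ be the covariance of $S$, and let $L\ge L_0$.

**Step 1: Moving the threshold.** We now show the dependence of $F$ on $\Gamma$ and $\tau$. Steps 2 and 3 construct paths of random vectors $x_s$ and deterministic covariances $\Gamma_s$, starting from $(a,\Sigma)$, with the following property. Under the conditions of Lemma B.2, the function $\mathcal F(s,\tau)=\mathbb EF(x_s;\Gamma_s,\tau)$ is continuous and piecewise smooth, and

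$$|\partial_s\mathcal F|\le w(s)\,\mathbb E\operatorname{tr}(D\Gamma_s),\qquad\int w(s)\,ds\le C\log n.\tag{13}$$

Here $D$ is the form attached to $(x_s,\Gamma_s,\tau)$. By Lemma B.2,

$$|\partial_s\mathcal F|\le Cw(s)\big(-tL\,\partial_\tau\mathcal F+e^{-L}\big).$$

Integrate along the curves $\tau'(s)=\pm CtLw(s)$. Let $\Xi,\Xi'$ be the smoothed variables at the two ends of the path, in either order. With $\Lambda=C_2tL\log n$, we get

$$\mathbb P(\Xi>\tau+\Lambda)\le\mathbb P(\Xi'>\tau)+Ce^{-L}\log n\qquad\text{if }\tau+\Lambda\le t^2 .$$

Given $r\ge0$, choose

$$\lambda=2(C_2+6)L\log n,\qquad t=r+\lambda,\qquad\tau=r^2/2+2tL .$$

Then $t\ge L$ and $\tau+\Lambda+2tL\le r^2/2+t\lambda/2\le t^2/2$. Moreover, $|hZ|\le2tL$ outside an event of probability $2e^{-2L}$. Hence the norms $T,T'$ of $x_s+G_{\Gamma_s}$ at the two ends satisfy

$$\mathbb P(T>r+\lambda)\le\mathbb P(T'>r)+Ce^{-L}\log n .$$

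This is trivial for $r<0$. So $T$ and $T'$ are $(CL\log n,\ Ce^{-L}\log n)$-close.

**Step 2: Independent summands.** Write $S=\sum_i\xi_i$. For $0\le s\le1-1/n$, let

$$x_s=a+\sum_iB_i\xi_i,\qquad\Gamma_s=(1-s)\Sigma,$$

where the $B_i$ are independent Bernoulli variables of mean $s$. Put $x^i=x_s-B_i\xi_i$. Let $\xi_i'$ and $\zeta_i$ be copies of $\xi_i$ and $B_i\xi_i$, independent of each other and of everything else.

We differentiate the Bernoulli weights and use the heat equation in $\Gamma$. Since $x^i$ is independent of $(B_i,\xi_i)$, this gives

$$\partial_s\mathcal F=\sum_i\mathbb E\Big[F(x^i+\xi_i')-F(x^i)-\tfrac12\nabla^2F(x^i+\zeta_i)[\xi_i',\xi_i']\Big].$$

Expand around $x^i$. The linear term has mean zero and the quadratic terms cancel. The remainders are third derivatives in the directions $[\xi_i',\xi_i',\xi_i']$ and $[\xi_i',\xi_i',\zeta_i]$, at points within $2M$ of $x_s$. These directions are independent of $x_s$, so

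$$|\partial_s\mathcal F|\le C\sum_i\mathbb E[D(\xi_i')+D(\zeta_i)]\le C\,\mathbb E\operatorname{tr}(D\Sigma).$$

This is (13) with $w(s)=C/(1-s)$.

At $s=1-1/n$, the number of omitted summands is binomial with mean one. It exceeds $L+2$ with probability at most $e^{-L}$. Also $\operatorname{tr}\Gamma_s\le M^2$. By (G1), the terminal norm and $\|a+S\|$ are $(CL,2e^{-L})$-close.

**Step 3: Sampling without replacement.** Let $v_1,\dots,v_n$ be the population and $\Omega=\frac1n\sum_lv_l\otimes v_l$. Passing to the complementary sample and changing signs if necessary, we assume $1\le m\le n/2$.

Let $S_k$ be the sum of the first $k$ draws and $c_k=(n-m)/(n-k)\in[1/2,1]$. As in Serfling (1974), $U_k=c_kS_k$ is a martingale with $U_m=S$. Its increment $y_k$ is $c_k$ times the conditionally centered $k$-th draw, so $\|y_k\|\le2M$.

Fix $k$, and let $A$ be the set of the first $k-1$ indices drawn. Given $A$, choose a uniform pair $(i,j)$ of distinct indices outside $A$, independently of later draws. Set $u=v_i-v_j$. Then

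$$\mathbb E[y_k\otimes y_k\mid A]=g_k\,\mathbb E[u\otimes u\mid A],\qquad g_k=\frac{c_k^2(n-k)}{2(n-k+1)}\in\Big[\frac1{16},\frac12\Big].$$

At least $n/2$ indices lie outside $A$, so both conditional second moments are at most $C\Omega$. Since $\mathbb E[u\otimes u]=\frac{2n}{n-1}\Omega$, the covariance $\Sigma_k$ of $y_k$ lies between $\Omega/8$ and $2\Omega$.

Concatenate, for $k=1,\dots,m-1$, the paths

$$x_s=x^\circ+By_k,\qquad\Gamma_s=(1-s)\Sigma_k+\sum_{l>k}\Sigma_l,\qquad0\le s\le1,$$

where $x^\circ=a+U_{k-1}$ and $B$ is an independent Bernoulli variable of mean $s$. Expand as in Step 2, using copies of $y_k$ and $By_k$ that are conditionally independent given $A$. Represent the trace against $\Sigma_k$ by an unconditionally independent copy of $y_k$. This gives

$$\Big|\partial_s\mathcal F-\tfrac12\mathbb E\big[g_k\nabla^2F(x^\circ)[u,u]-\operatorname{tr}(\Sigma_k\nabla^2F(x^\circ))\big]\Big|\le C\,\mathbb E\operatorname{tr}(D\Omega).\tag{14}$$

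To bound the remaining difference, we decouple $x^\circ$ from $u$. Let $E$ be the intersection of $\{i,j\}$ with an independent uniform $(k-1)$-subset of $\{1,\dots,n\}$. Form $\tilde A$ by removing $|E|$ uniformly chosen members of $A$ and inserting $E$. Given $(i,j)$, the set $\tilde A$ is a uniform $(k-1)$-subset of all the indices. Thus $\tilde x=a+c_{k-1}\sum_{l\in\tilde A}v_l$ has the law of $x^\circ$ and is independent of $u$. The expectation on the left of (14) therefore equals

$$g_k\,\mathbb E\big[\nabla^2F(x^\circ)[u,u]-\nabla^2F(\tilde x)[u,u]\big].$$

The segment from $x^\circ$ to $\tilde x$ lies within $6M=1$ of $x_s$. By Lemma B.2, the last display is at most $\mathbb E[D(u)+D(\tilde x-x^\circ)]$ in absolute value.

The vector $\tilde x-x^\circ$ involves at most four of the $v_l$. Given $A$ and $x_s$, each member of $A$ is removed with probability $2/n$, and each other index is inserted with probability at most $4/n$. Hence the bound is at most $C\,\mathbb E\operatorname{tr}(D\Omega)$.

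As $\Gamma_s\succeq(m-k)\Omega/8$, we obtain (13) with $w=C/(m-k)$ on the $k$-th piece. The terminal norm is $\|a+S-y_m+G_{\Sigma_m}\|$. By (G1), it is $(CL,e^{-L})$-close to $\|a+S\|$.

**Step 4: Conclusion.** Taking $L=C\log(n/\eta)$ proves the two tail inequalities. For the quantiles, take $\eta=\alpha/(8n)$ and apply (4), noting that $\|\Sigma\|\le nM^2$ in both cases. ∎

## D Proof of Proposition 5.7

Write $q=q_\alpha$ and $L=\log(1/\alpha)$.

**Step 1: A convex proxy for the quantile.** For $\Gamma\ne0$ of finite rank, we use the Chernoff approximation of Nemirovski and Shapiro (2006),

$$V(\Gamma)=\min_{0<\theta<1/\|\Gamma\|}\frac{L-\frac12\log\det(I-\theta\Gamma)}\theta .$$

The objective is jointly convex in $(\Gamma,1/\theta)$, being the perspective of a convex function. Hence $V$ is convex.

Let $\theta_*$ be the minimizer and $R_*(\Gamma)=(I-\theta_*\Gamma)^{-1}$. The first-order condition and the envelope theorem give

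$$\sum_j(R_{*,j}-1-\log R_{*,j})=2L,\qquad V=\tfrac12\operatorname{tr}(\Gamma R_*),\qquad\nabla V=\tfrac12R_* .$$

The choice $\theta=1/(2\|\Gamma\|)$ shows that $V\le2L\|\Gamma\|+\operatorname{tr}\Gamma$. On the other hand, $q(\Gamma)\ge\|\Gamma\|^{1/2}z_{\alpha/2}\ge c\sqrt{L\|\Gamma\|}$, and (G1) then gives $q(\Gamma)^2\ge c\operatorname{tr}\Gamma$. Therefore

$$\|R_*\|\le2+4L,\qquad\operatorname{tr}(\Gamma R_*)\le Cq(\Gamma)^2.\tag{15}$$

**Step 2: Removing part of the covariance.** We show that, for $0\preceq E\preceq\Gamma$,

$$q(\Gamma)^2-q(\Gamma-E)^2\le C\operatorname{tr}\big(E\,R_*(\Gamma)\big).\tag{16}$$

Work in the range of $\Gamma$. Let $\Gamma_s=\Gamma-sE$, and let $\tau(s)$ be the upper $\alpha$-quantile of $\frac12\|G_{\Gamma_s}\|^2+hZ$. For $s<1$, apply Lemma B.1 with $x=0$, covariance $\Gamma_s$ and threshold $\tau(s)$. Differentiating (8) once and using (9) gives

$$|\nabla^2F(0)[y,y]|\le C\langle y,Ry\rangle f(0).$$

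Differentiating the identity $F(0;\Gamma_s,\tau(s))=\alpha$ then yields $|\tau'(s)|\le C\operatorname{tr}(ER)$.

We claim that $R\preceq R_*(\Gamma_s)$. This is clear if $\theta\le0$. If $\theta>0$, Chernoff's bound gives $\alpha\le e^{-J}$, so $J\le L$. Comparing (6) with the first-order condition then gives $\theta\le\theta_*$.

By convexity of $V$, the function $s\mapsto\operatorname{tr}(ER_*(\Gamma_s))$ is nonincreasing. Hence $|\tau'(s)|\le C\operatorname{tr}(ER_*(\Gamma))$. Integrating over $s$ and letting $h\to0$ proves (16).

**Step 3: Concentration.** Let $g(\xi)=q(\tilde\Sigma)$. If $\tilde\Sigma\ne0$, apply (G2) and (16) with $E=\sum_{i:\xi_i\ne\xi_i'}\xi_i\otimes\xi_i$. This gives

$$g(\xi)-g(\xi')\le\sum_{i:\xi_i\ne\xi_i'}w_i,\qquad w_i=\frac{C\langle\xi_i,R_*(\tilde\Sigma)\xi_i\rangle}{q(\tilde\Sigma)}.$$

If $\tilde\Sigma=0$, the same holds with $w_i=0$. By (15),

$$\sum_iw_i^2\le\frac{CM^2\|R_*\|\operatorname{tr}(\tilde\Sigma R_*)}{q(\tilde\Sigma)^2}\le CM^2L .$$

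Let $\eta=\delta/(8n)$ and $\lambda=CM\log n\log(n/\delta)$. By (T), $|g-\operatorname{Med}g|\le\lambda$ with probability at least $1-\eta$.

**Step 4: Locating the median.** Let $T=\|\sum_iZ_i\xi_i\|$, whose conditional upper $\alpha$-quantile is $g$. Step 3 gives

$$\mathbb P(T>\operatorname{Med}g+\lambda)\le\alpha+\eta,\qquad\mathbb P(T>\operatorname{Med}g-2\lambda)\ge\alpha-\eta .$$

Let $T'$ be the norm of $\sum_i\pm\xi_i$, with independent uniform signs. Theorem 5.6, applied conditionally on $\xi$, shows that $T$ and $T'$ are $(\lambda,\eta)$-close. Applied unconditionally, it shows the same for $T'$ and $\|G_{\mathbb E\tilde\Sigma}\|$. Thus

$$q_{\alpha+4\eta}(\mathbb E\tilde\Sigma)-4\lambda\le\operatorname{Med}g\le q_{\alpha-4\eta}(\mathbb E\tilde\Sigma)+4\lambda .$$

Together with (4) and Step 3, this proves the proposition. ∎

## E Controlling the level and the power

### E.1 Proofs of Theorems 5.1 and 5.2

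The test is invariant under rescaling of the weights, so assume $\mathbb EW=1$. Let $a=\mu_P-\mu_Q$ and

$$\xi_i=\frac{\phi(X_i)-\mu_P}{n_X},\qquad\xi_{n_X+j}=-\frac{W_j(\phi(Y_j)-\mu_Q)}{n_Y}.$$

These vectors are independent and centered, with norm at most $M=2\varepsilon$. Their sum $S$ has covariance $\Sigma$, and $\operatorname{tr}\Sigma\le1/n_X+4/n_{\rm eff}\le4\varepsilon$. Write $S=S_X+S_Y$ for the contributions of the two samples. Put $\eta=\delta/(8n)$ and $L=\log(1/\eta)$, so that $\varepsilon L\le C\Delta(\delta)\le Cc_0$.

**Step 1: Linearization.** Let $\bar W$ be the mean weight. By (B), with probability at least $1-\eta$,

$$|\bar W-1|+\|S_X\|+\|S_Y\|\le C\sqrt{\varepsilon L},\qquad n_Y^{-2}\sum_jW_j^2\le C\varepsilon .$$

We fix $c_0$ small enough that $\bar W\ge1/2$ on this event. Since $\hat\mu_P-\mu_P=S_X$ and $\hat\mu_Q-\mu_Q=-S_Y/\bar W$, we then have

$$\|\hat\mu_P-\hat\mu_Q-a-S\|\le C\varepsilon L.\tag{17}$$

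On the same event, $\|\hat\xi_i-\xi_i\|\le C\sqrt{\varepsilon L}/n_X$ for $i\le n_X$, and $\|\hat\xi_{n_X+j}-\xi_{n_X+j}\|\le C\sqrt{\varepsilon L}\,|W_j|/n_Y$. Hence $\sum_i\|\hat\xi_i-\xi_i\|^2\le C\varepsilon^2L$.

By (G1), conditionally on such data, the norms of $\sum_iZ_i\hat\xi_i$ and $\sum_iZ_i\xi_i$ are $(C\varepsilon L,\eta)$-close. Applying (4) to $\tilde\Sigma$ gives $|q_\alpha(\hat\Sigma)-q_\alpha(\tilde\Sigma)|\le C\varepsilon L$. Now use Proposition 5.7 with failure probability $\eta$. With probability at least $1-2\eta$, both (17) and

$$|q_\alpha(\hat\Sigma)-q_\alpha(\Sigma)|\le C\Delta(\delta)\tag{18}$$

hold.

**Step 2: The oracle threshold.** By (17), Theorem 5.6 and (4), we have $|q^*_\alpha-q_\alpha(\Sigma)|\le C\Delta(\delta)$. With (18), this proves assertion 1.

**Step 3: Rejection probabilities.** Let $\pi(u)=\mathbb P(\|a+G_\Sigma\|>q_\alpha(\Sigma)+u)$. By (17), (18) and Theorem 5.6, there is a universal $C_3$ such that, for every $u$,

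$$\pi\big(u+C_3\Delta(\delta)\big)-3\eta\le\mathbb P\big(\hat\Psi>q_\alpha(\hat\Sigma)+u\big)\le\pi\big(u-C_3\Delta(\delta)\big)+3\eta.\tag{19}$$

For the level, we may assume $\Delta(\alpha)\le c_0$, since the test never rejects otherwise. Take $a=0$ and $\delta=\alpha$. By (4), we can fix a universal $C_0$ such that $\pi((C_0-C_3)\Delta(\alpha))\le\alpha-4\eta$. The upper bound in (19) then proves Theorem 5.1. The lower bound, with $u=C_0\Delta(\alpha)$, proves assertion 2.

For (3), take $\delta=\alpha\beta\le\beta/2$. If $\Delta(\delta)>c_0$, then (3) cannot hold for large $C$, because $\operatorname{MMD}\le2$. Otherwise, projecting on $a$ shows that $\|a+G_\Sigma\|\ge\|a\|-\|\Sigma\|^{1/2}z_{\beta/2}$ with probability at least $1-\beta/2$. Also, by (G1), $q_\alpha(\Sigma)\le(\operatorname{tr}\Sigma)^{1/2}(1+\sqrt{2\log(1/\alpha)})$. Assertion 2 and the bound on $\operatorname{tr}\Sigma$ complete the proof. ∎

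### E.2 Proof of Theorem 5.4

The permuted statistic is $\|\sum_{i\in A}v_i\|$, where $v_i=\varepsilon(\varphi_i-\bar\varphi)$ and $A$ is a uniform subset of size $n_X$. This sum has covariance $\Sigma_{\rm pool}$. Apply case (ii) of Theorem 5.6 with $M=2\varepsilon$. ∎

### E.3 Proof of Corollary 5.5

Let $s=q_{1/2}(\Sigma)-q_{3/4}(\Sigma)$. By (G3), the function $r\mapsto\Phi^{-1}(\mathbb P(\|G_\Sigma\|\le r))$ is concave. Its slope is therefore at most $2z_{1/4}/s$ for $r\ge q_{1/2}(\Sigma)-s/2$.

If $e_\alpha\le c$, then $C_3\Delta(\alpha)\le s/2$. Hence

$$\pi(\pm C_3\Delta(\alpha))=1-\Phi\big(z_\alpha+O(\Delta(\alpha)/s)\big)=\alpha\,(1+O(e_\alpha)).$$

The last equality holds because the normal hazard rate at $z$ is at most $1+|z|$. Conclude with (19), taking $a=0$, $u=0$ and $\delta=\alpha$. ∎

### E.4 Proof of Proposition 5.3

Normalize the given weights so that $\mathbb EW=1$, and let $m_2=\mathbb EW^2\le b$.

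**Step 1: The variance terms.** Let $P$ be uniform on $\{x,y\}$. Given $W$, let $Y=x$ with probability $(1+uW)/2$ and $Y=y$ otherwise, where

$$u=\min\big\{\sqrt{L/(2n_Ym_2)},\ 1/b\big\}.$$

Then

$$\operatorname{MMD}(P,Q)=\frac{d_\kappa um_2}2=\frac{d_\kappa}2\min\Big\{\sqrt{\frac L{2n_{\rm eff}}},\ \frac{m_2}b\Big\}.$$

The likelihood ratio with respect to the null model $u=0$ has second moment $(1+u^2m_2)^{n_Y}\le\alpha^{-1/2}$. By the Cauchy–Schwarz inequality, the power is at most $\alpha^{1/4}$. Perturbing $P$ instead gives, in the same way, the separation $\frac{d_\kappa}2\min\{\sqrt{L/(2n_X)},1\}$.

**Step 2: Unseen heavy events.** Let $p=\min\{L/(4n_Y),1/(2b)\}$. In the null model, the simulator returns $(x,b)$ with probability $p$, and otherwise returns $y$ with a weight from the given law. Its mean weight is $\bar w=1-p+pb\in[1,3/2]$. Its second moment is at most $b\bar w$, so Assumption 2.1 holds. Let $P$ be the distribution it represents, which puts mass $pb/\bar w$ on $x$.

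In the alternative, keep this $P$, and let the simulator always return $y$ with a weight from the given law. This is the null model conditioned on an event of probability $(1-p)^{n_Y}\ge\alpha^{1/2}$. The power is therefore at most $\alpha^{1/2}$, while

$$\operatorname{MMD}(P,Q)=d_\kappa\,pb/\bar w\ge c\,d_\kappa\min\{bL/n_Y,1\}.$$

**Step 3: Combination.** If $m_2/b<\sqrt{L/(2n_{\rm eff})}$, then $bL/n_Y\ge\sqrt{L/n_{\rm eff}}$. In every case, the largest of the three separations satisfies the stated bound. ∎
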